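\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\def\fl{\mathop {\rm fl}}
\def\op{\mathop {\rm op}}

\begin{document}
\title{A Short Proof of the Error Bounds for La Budde's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rehman and Ipsen bounded the error in the characteristic polynomial of a
real matrix computed by La Budde's method. We give a short proof of their
bounds. Like them, we assume the standard floating point model without
underflow or overflow, and the usual backward error bound for the reduction
to Hessenberg form.

One argument covers symmetric and nonsymmetric matrices. In the basis of
right singular vectors, the column norms of a matrix are its singular values.
Hadamard's inequality in this basis replaces both perturbation theorems
behind the original proof. It yields an inequality that Jain obtained by
differentiating antisymmetric tensor powers. The six original running error
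theorems follow from a single operation count, with no loss in the constants.
\end{abstract}

\section{Introduction}
We simplify the error analysis of La Budde's method \cite{Giv57,RI11} for
the coefficients in
$$\det(\lambda I-A)=\lambda^n+c_1\lambda^{n-1}+\cdots+c_n,$$
where $A$ is a real $n\times n$ matrix. The method begins with an orthogonal
reduction to Hessenberg form, and then runs a recursion over leading
principal submatrices.

The main result of Rehman and Ipsen \cite[Theorems 6.1 and 6.2]{RI11}
accounts for both stages. Suppose that the first stage has a backward error
of at most $\eta\equiv\nu n^2\|A\|_F\,u<1$, where $u$ is the unit roundoff and
$\nu$ a constant, and that the second stage obeys the standard floating
point model. Then the error in the $j$th computed coefficient is at most
\begin{equation}\label{e_RI}
\kappa_j\,\eta+\rho_j+\mathcal{O}(u^2),\qquad
\kappa_j\equiv\begin{cases}
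(n-j+1)\,s_{j-1} & \text{for symmetric $A$},\\[2pt]
\binom{n}{j}\,s_{j-1}^{(j)} & \text{for general $A$}.
\end{cases}
\end{equation}
Here $\rho_j$ is a running error bound for the second stage, called $\phi_j$
in \cite{RI11} when $A$ is symmetric. We write $s_l$ for the $l$th elementary
symmetric function of the singular values $\sigma_1\geq\cdots\geq\sigma_n$
of $A$, and $s_l^{(j)}$ for that of $\sigma_1,\ldots,\sigma_j$. Both
equal 1 for $l=0$.

Our proof of (\ref{e_RI}) derives the running error bounds and the
perturbation bounds from first principles. The main simplification is in the
latter. An orthogonal similarity cannot diagonalize a nonsymmetric matrix,
but it can always make the column norms equal to the singular values, and
column norms are all that Hadamard's inequality needs.

The proof also gives slightly more than (\ref{e_RI}). The smaller, symmetric
value of $\kappa_j$ is valid for all real matrices, and can be lowered to
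$\sqrt{n-j+1}\,s_{j-1}$. The $\mathcal{O}(u^2)$ term is explicit, and the
restriction $\eta<1$ is not needed.

\subsubsection*{Overview}
Earlier proofs are discussed in \S \ref{s_existing}. In \S \ref{s_method} we
write the second stage as one recursion and bound its roundoff error. In
\S \ref{s_overall} we prove the perturbation bound and deduce (\ref{e_RI}).

\section{Existing Proofs}\label{s_existing}
The bound (\ref{e_RI}) rests on a roundoff analysis and on a perturbation
analysis. We review both, and indicate what we borrow.

\subsection{Running Error Analysis}
The second stage is analyzed in six theorems
\cite[Theorems 4.2--4.4 and 5.1--5.3]{RI11}. They separate symmetric from
nonsymmetric matrices, the indices $j=1$, $j=2$ and $j\geq 3$, and the last
coefficient of each submatrix from the others. We use the same standard
technique, which goes back to Wilkinson \cite[\S\S 3.1, 3.3]{Hig02}. Our only
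contribution to this part is to arrange the recursion so that the technique
is applied once.

\subsection{Determinant Expansions}
The two values of $\kappa_j$ are quoted in \cite{RI11} from
\cite[Remarks 3.4 and 3.6]{IR08}, where they have separate proofs. Both start
from an expansion of the determinant of a perturbed diagonal matrix, whose
terms are bounded by Hadamard's inequality. For a general matrix, each
principal submatrix is made diagonal by its own singular value decomposition,
and interlacing relates its singular values to those of $A$. A normal matrix
is diagonalized by one unitary similarity.

The argument for normal matrices is the closest to ours. We observe that it
does not need a diagonal matrix. This makes the argument for general matrices
unnecessary, along with its decompositions of submatrices and the interlacing
theorem.

\subsection{Antisymmetric Tensor Powers}
A second route starts from the identity
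$c_j=(-1)^j\,\mathrm{trace}(\wedge^jA)$. Bhatia and Friedland \cite{BF81}
found the norm of the first derivative of the map $A\mapsto\wedge^jA$. Jain
\cite{Jain11} derived formulas for all of its derivatives, represented the
derivatives of $c_j$ as traces of products of $\wedge^{j-m}A$ with auxiliary
matrices indexed by subsets, and concluded that
$$\|\mathrm{D}^mc_j(A)\|\leq \frac{(n-j+m)!}{(n-j)!}\,s_{j-m},
\qquad 1\leq m\leq j,$$
for every $A$. We follow the account in \cite[\S\S 5, 7]{Gro13}. By Taylor's
formula this implies Theorem \ref{t_pert} below, so that inequality is due to
Jain. Our proof of it uses neither derivatives nor tensor powers.

\subsection{Hadamard's Inequality}
Expanding a determinant by columns and bounding the terms by Hadamard's
inequality is classical. So is choosing a favorable orthonormal basis first,
as in Elsner's bound for the spectral variation \cite{Els85}. We are not
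aware of an earlier proof of Theorem \ref{t_pert} by a similarity with the
right singular vectors.

\section{La Budde's Method}\label{s_method}
This section deals with the second stage. The recursion is in
\S \ref{s_alg}, the floating point model in \S \ref{s_ass}, and the roundoff
analysis in \S \ref{s_run}.

\subsection{The Algorithm}\label{s_alg}
Let $H=(h_{il})$ be real upper Hessenberg of order $n$, with
$\alpha_i\equiv h_{ii}$ and $\beta_i\equiv h_{i,i-1}$. For its leading
principal submatrix $H_i$ of order $i$ write
$$p_i(\lambda)\equiv\det(\lambda I-H_i)=\sum_{j=0}^ic_j^{(i)}\lambda^{i-j},$$
with the conventions $p_0\equiv1$, $c_0^{(i)}\equiv1$ and
$c_i^{(i-1)}\equiv0$. Define the products of $m$ matrix elements
$$w_1^{(i)}\equiv\alpha_i,\qquad
w_m^{(i)}\equiv h_{i-m+1,i}\,\beta_i\cdots\beta_{i-m+2},\quad 2\leq m\leq i.$$
Removing row $i-m+1$ and column $i$ from $\lambda I-H_i$ leaves a block
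triangular matrix. One diagonal block is $\lambda I-H_{i-m}$, and the other is
triangular with the $m-1$ diagonal elements $-\beta_{i-m+2},\ldots,-\beta_i$.
Expansion along the last column therefore gives the known recursion
$p_i=\lambda p_{i-1}-\sum_{m=1}^iw_m^{(i)}p_{i-m}$ \cite[\S 6.57]{Wil65},
that is,
\begin{equation}\label{e_rec}
c_j^{(i)}=\left(c_j^{(i-1)}-w_1^{(i)}c_{j-1}^{(i-1)}\right)
-\left(\sum_{m=2}^jw_m^{(i)}c_{j-m}^{(i-m)}\right),\qquad 1\leq j\leq i.
\end{equation}

To obtain the first $k\leq n$ coefficients, the algorithm evaluates
(\ref{e_rec}) for $i=1,\ldots,n$ and $1\leq j\leq\min\{i,k\}$. It respects the
parentheses and adds the sum from left to right. It skips multiplications by
$c_0^{(i-j)}=1$, and drops the terms that vanish by definition. These are
$c_i^{(i-1)}$, the empty sum for $j=1$, and, in the tridiagonal case, the terms
with $m\geq3$. Up to the placement of signs, which does not affect the
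analysis, this is Algorithm 2 of \cite{RI11} in the order of evaluation
analyzed there. For symmetric tridiagonal $H$ it is their Algorithm 1.

\subsection{Assumptions for Running Error Bounds}\label{s_ass}
We work in the model of \cite[\S 4.2]{RI11} and \cite[\S 2.2]{Hig02}.
\begin{enumerate}
\item The elements of $H$ are real floating point numbers, sign changes are
exact, and there is no underflow or overflow.
\item For each operation $\op\in\{+,-,\times\}$ on floating point numbers,
\begin{equation}\label{e_model}
\fl[x\op y]=(x\op y)(1+\delta)=\frac{x\op y}{1+\epsilon},
\qquad |\delta|,|\epsilon|\leq u.
\end{equation}
\end{enumerate}
The computed coefficients are $\hat c_j^{(i)}=c_j^{(i)}+e_j^{(i)}$. Values that
require no arithmetic are exact, so $e_0^{(i)}=e_i^{(i-1)}=e_1^{(1)}=0$.

Multiplying out shows that a product of $d$ factors of the form $1+\delta$
differs from~1 by at most
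$$\mu_d\equiv(1+u)^d-1.$$
We have $\mu_0=0$ and $\mu_1=u$. If $du<1$, then
$\mu_d\leq\sum_{l\geq1}(du)^l=du/(1-du)\equiv\gamma_d$.

\subsection{Running Error Bounds}\label{s_run}
Fix $i$ and $j$. The terms of (\ref{e_rec}), formed exactly from previously
computed coefficients, are
$$t_0\equiv\hat c_j^{(i-1)},\qquad
t_m\equiv w_m^{(i)}\hat c_{j-m}^{(i-m)},\quad 1\leq m\leq j.$$
Let $d_m$ be the number of operations that affect $t_m$, not counting the
final subtraction. For a dropped term put $d_m\equiv0$.

If $j=1$, the final subtraction $t_0-\alpha_i$ is the only operation. If
$j\geq2$, then $t_1$ takes one multiplication and, unless $j=i$, shares one
subtraction with $t_0$. For $m\geq2$ the term $t_m$ takes $m$ multiplications,
one fewer if $m=j$. It enters $j-m+1$ additions, one fewer if $m=2$, and none
in the tridiagonal case. Thus for $j<i$,
\begin{equation}\label{e_count}
\begin{array}{l||c|c|c|c|c}
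 & d_0 & d_1 & d_2 & d_m,\ 2<m<j & d_j,\ j>2\\
\hline\hline
j=1 & 0 & 0 & & & \\
j=2 & 1 & 2 & 1 & & \\
j\geq3,\ \text{tridiagonal} & 1 & 2 & 2 & 0 & 0\\
j\geq3,\ \text{Hessenberg} & 1 & 2 & j & j+1 & j
\end{array}
\end{equation}
For $j=i\geq2$ the only changes are $d_0=0$ and $d_1=1$.

\begin{theorem}[Error bounds for all $\hat c_j^{(i)}$]\label{t_run}
Under the assumptions of \S \ref{s_ass}, for $2\leq i\leq n$ and
$1\leq j\leq\min\{i,k\}$,
\begin{equation}\label{e_run}
|e_j^{(i)}|\leq|e_j^{(i-1)}|+\sum_{m=1}^{j-1}|w_m^{(i)}|\,|e_{j-m}^{(i-m)}|
+u\,|\hat c_j^{(i)}|+\sum_{m=0}^j\mu_{d_m}|t_m|.
\end{equation}
\end{theorem}

\begin{proof}
Use the second form of (\ref{e_model}) for the final subtraction, and the first
form for all other operations. Each $t_m$ collects $d_m$ factors $1+\delta$, so
$$(1+\epsilon)\,\hat c_j^{(i)}=t_0(1+\theta_0)-\sum_{m=1}^jt_m(1+\theta_m),
\qquad|\epsilon|\leq u,\quad|\theta_m|\leq\mu_{d_m}.$$
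Subtracting (\ref{e_rec}) and using $e_0^{(i-j)}=0$ leaves
$$e_j^{(i)}=e_j^{(i-1)}-\sum_{m=1}^{j-1}w_m^{(i)}e_{j-m}^{(i-m)}
-\epsilon\,\hat c_j^{(i)}+\theta_0t_0-\sum_{m=1}^j\theta_mt_m.$$
Now take absolute values.
\end{proof}

Insert $\mu_1=u$, and $\mu_d\leq\gamma_d$ for $d\geq2$. Then the four rows of
(\ref{e_count}) turn (\ref{e_run}) into the inequalities of \cite{RI11}, in this
order: Theorems 4.2 and 5.1, Theorems 4.3 and 5.2, Theorem 4.4, and
Theorem 5.3. The summation index there is our $m-1$.

The running error bounds $\rho_j^{(i)}$ are defined by (\ref{e_run}) with
equality, with $\rho$ in place of $|e|$, and with
$\rho_i^{(i-1)}=\rho_1^{(1)}=0$. Induction on $i$ gives
\begin{equation}\label{e_rho}
|e_j^{(n)}|\leq\rho_j\equiv\rho_j^{(n)},\qquad 1\leq j\leq k.
\end{equation}
Since our constants are no larger than those in \cite{RI11}, these $\rho_j$ do
not exceed the running error bounds of \cite[Corollaries 4.5 and 5.4]{RI11}.

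\section{Overall Error Bounds}\label{s_overall}
The effect of a matrix perturbation on the coefficients is bounded in
\S \ref{s_pert}, and combined with (\ref{e_rho}) in \S \ref{s_both}.

\subsection{The Perturbation Bound}\label{s_pert}
We need two textbook facts \cite[\S\S 1.2, 7.8]{HJ85}. First, the $j$th
coefficient of the characteristic polynomial of an $n\times n$ matrix $X$ is
$$c_j(X)=(-1)^j\sum_{|S|=j}\det(X_S),$$
where $X_S$ is the principal submatrix with indices in
$S\subseteq\{1,\ldots,n\}$. Second, Hadamard's inequality says that the
magnitude of a determinant is at most the product of the two-norms of its
columns.

\begin{theorem}[Perturbation of $c_j$]\label{t_pert}
For all real $n\times n$ matrices $A$ and $E$,
$$|c_j(A+E)-c_j(A)|\leq\sum_{m=1}^j\binom{n-j+m}{m}\,s_{j-m}\,\|E\|_2^m,
\qquad 1\leq j\leq n.$$
\end{theorem}

\begin{proof}
Let $A=U\Sigma V^T$ be a singular value decomposition, and set
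$$B\equiv V^TAV=(V^TU)\,\Sigma,\qquad F\equiv V^TEV.$$
Column $i$ of $B$ has norm $\sigma_i$, and column $i$ of $F$ has norm
$f_i\leq\|E\|_2$. By similarity,
$$c_j(A+E)-c_j(A)=(-1)^j\sum_{|S|=j}\bigl(\det(B_S+F_S)-\det(B_S)\bigr).$$
A determinant is linear in each column. So the summand for $S$ is the sum, over
nonempty $R\subseteq S$, of the determinants that take the columns in $R$ from
$F_S$ and the others from $B_S$. Deleting rows does not increase column norms,
and Hadamard's inequality gives
\begin{equation}\label{e_had}
|c_j(A+E)-c_j(A)|\leq\sum_{|S|=j}\ \sum_{\emptyset\neq R\subseteq S}\
\prod_{i\in R}f_i\prod_{i\in S\setminus R}\sigma_i.
\end{equation}
If $|R|=m$, the first product is at most $\|E\|_2^m$. Each set of $j-m$ indices
occurs as $S\setminus R$ exactly $\binom{n-j+m}{m}$ times, once for each choice
of $R$ in its complement.
\end{proof}

Equality holds for $A=\Sigma$ and $E=\tau I$ with $\tau\geq0$. Hence no smaller
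bound is possible in terms of the singular values and $\|E\|_2$.

\subsection{Symmetric and Nonsymmetric Matrices}\label{s_both}
Let $\tilde H$ be the upper Hessenberg matrix delivered by the first stage. It
is symmetric tridiagonal if $A$ is symmetric. We assume that for some
orthogonal $Q$,
\begin{equation}\label{e_back}
\tilde H=Q^TAQ+E,\qquad\|E\|_F\leq\eta\equiv\nu n^2\|A\|_F\,u.
\end{equation}
This is the standard backward error bound for Householder reduction
\cite[\S\S 7.4.3, 8.3.1]{GVL96}. It is also the starting point of
\cite[\S 6]{RI11}, where it defines the constants $\nu=\nu_1$ and $\nu=\nu_2$ in
the statements of the two theorems. Let $\tilde c_j\equiv c_j(\tilde H)$, and
let $\fl[\tilde c_j]\equiv\hat c_j^{(n)}$ be the output of the second stage for
$H=\tilde H$.

\begin{theorem}[Overall error]\label{t_main}
Let $A$ be a real $n\times n$ matrix. Suppose that the first stage satisfies
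(\ref{e_back}), and the second stage satisfies the assumptions of
\S \ref{s_ass}. Then for $1\leq j\leq k$, with $\rho_j$ from (\ref{e_rho}),
\begin{equation}\label{e_main}
|\fl[\tilde c_j]-c_j|\leq(n-j+1)\,s_{j-1}\,\eta+\rho_j
+\sum_{m=2}^j\binom{n-j+m}{m}\,s_{j-m}\,\eta^m.
\end{equation}
Moreover,
\begin{equation}\label{e_compare}
(n-j+1)\,s_{j-1}\leq\binom{n}{j}\,s_{j-1}^{(j)}.
\end{equation}
\end{theorem}

\begin{proof}
The error is at most $|e_j^{(n)}|+|\tilde c_j-c_j|$. Bound the first term by
(\ref{e_rho}). For the second, apply Theorem \ref{t_pert} to $Q^TAQ$, which has
the characteristic polynomial and the singular values of $A$, and use
$\|E\|_2\leq\|E\|_F\leq\eta$. This proves (\ref{e_main}).

Each set of $j-1$ indices lies in $n-j+1$ sets $S$ of $j$ indices. Hence the
left side of (\ref{e_compare}) is the sum, over the $\binom{n}{j}$ sets $S$, of
the $(j-1)$st elementary symmetric function of the $\sigma_i$ with $i\in S$.
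The summand is largest for $S=\{1,\ldots,j\}$.
\end{proof}

For fixed $A$ and $\nu$, the last sum in (\ref{e_main}) is $\mathcal{O}(u^2)$.
So (\ref{e_main}) gives the symmetric case of (\ref{e_RI}), which is
\cite[Theorem 6.1]{RI11}. Together with (\ref{e_compare}) it gives the general
case, which is \cite[Theorem 6.2]{RI11}. The proof shows that $\rho_j$ may be
replaced by the actual second stage error $|e_j^{(n)}|$.

\paragraph{A smaller first order term}
Since (\ref{e_back}) controls the Frobenius norm, the column norms in
(\ref{e_had}) satisfy $\sum_if_i^2=\|E\|_F^2\leq\eta^2$. By the Cauchy--Schwarz
inequality, the terms of (\ref{e_had}) with $|R|=1$ add up to
$$\sum_{|T|=j-1}\Bigl(\prod_{i\in T}\sigma_i\Bigr)\sum_{i\notin T}f_i
\leq\sqrt{n-j+1}\;s_{j-1}\,\eta.$$
Therefore (\ref{e_main}) remains true with $\sqrt{n-j+1}$ in place of the
factor $n-j+1$ in its first term.

\end{document}
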